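# Progressive Controls Can Act at Unobserved Jumps of Partially Observed Forward-Backward Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a progressive control of a partially observed system can act at a jump which the observer never detects. We take the forward-backward system of Zheng and Shi, with finite jump activity, and let each hidden jump leave a response in the drift of the observation. The response may depend on the mark, but not on the state or the control. It is locally integrable, and locally square integrable away from the jump time. For every such response we split the hidden jumps into silent, latent and visible ones, and we determine all progressive and all optional controls. Latent jumps avoid every stopping time of the observation. Nevertheless a progressive control can act at them separately, while an optional control cannot. By a theorem of Davis and Monroe, they occur for the response $\gamma r^{-1/2}$ with $0<\gamma<1$. It follows that the progressive and optional values agree for all coefficients if and only if there are no latent jumps. The spike variation which omits the hidden jumps is always admissible if and only if there are no silent jumps. Two linear quadratic problems are solved explicitly.

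## 1 Introduction

Consider a controlled *stochastic differential equation with random jumps* (SDEP for short):
$$dx_t=b(t,x_t,u_t)dt+\sigma(t,x_t,u_t)dW_t+\int_{\mathcal E}f(t,x_{t-},u_t,e)\tilde N(de,dt).$$
Since the control enters $f$, its values at the jump times matter, and so does the $\sigma$-field for which it is measurable. Tang and Li [14] considered predictable controls and followed the second-order method of Peng [11]. Ma, Meng and Tang [10] recently showed that the predictable maximum principle needs a nonlocal term. Song, Tang and Wu [13] allowed progressive controls, and used a spike variation which leaves the control unchanged at the jump times. Dynamic programming for progressive controls is treated in [19].

Under complete information, the word "progressive" can be replaced by "optional". Indeed, a progressive process agrees with its optional projection at every stopping time, and the jump times are stopping times. Likewise, the information flows of Bank and Besslich [1] and Bank and Körber [2] lie between the predictable and the optional $\sigma$-fields.

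Zheng and Shi [18] combined [13] with the forward-backward maximum principle of Hu [7] and with partial observation, as in [9, 15]. Their system has an observed and a hidden Poisson random measure. Their controls are progressive for the filtration $\mathbb F^Y$ of the observation, and enter both jump coefficients. To carry out the spike variation, they assume that no hidden jump falls in the perturbed interval [18, Section 3.1].

Hidden jump times need not be $\mathbb F^Y$-stopping times, so the reduction to optional controls is no longer available. This raises the question of the present paper.

> Can a progressive control act at a jump which the observer never detects, and so do better than every optional control?

The answer depends on the trace which a hidden jump leaves in the observation. We let a jump at time $T_n$ with mark $e_n$ add $k(e_n,t-T_n)$ to the observation drift. The model of [18] is the case $k=0$, where the answer turns out to be no. In general it can be yes. Let $T_n$ be the jump times of a Poisson process of rate $\theta>0$, let $0<\gamma<1$, and put
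$$Y_t=W_t+2\gamma\sum_n\sqrt{(t-T_n)^+},\qquad J(u)=E\Big[\int_0^Tu_t^2dt+\sum_{T_n\le T}(u_{T_n}-1)^2\Big].$$
The law of $Y$ on $[0,T]$ is equivalent to Wiener measure. The minimum of $J$ over optional controls is $T\theta/(1+\theta)$. Its minimum over progressive controls is $0$.

Several ingredients are known. The left endpoints of Brownian excursions are the classical example of a progressive set which is not optional [6, IV.91]. At an honest time of a Brownian filtration, progressive processes add at most one event to optional ones [3]. Davis and Monroe [5] found that a randomly started square root signal can be undetectable in white noise. Yaskov [16, 17] completed their analysis, and Shamov [12] identified such random shifts with subcritical Gaussian multiplicative chaos. We use the result of [5] and claim no new detection threshold. We know of no earlier control problem in which progressive and optional controls give different values.

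Our results hold for finite Lévy measures and for every response satisfying (A2) below. They are as follows.

(1) The hidden marks split into three classes: silent, latent and visible. Visible jumps occur at $\mathbb F^Y$-stopping times. The others avoid all such times, and no event of positive probability determined by them can be ruled out (Theorem 3.2).

(2) We determine all progressive and all optional controls. At a latent or visible jump, a progressive control can use the past of $Y$ and a certain label of the mark, and nothing else. An optional control can use the label only at visible jumps (Theorems 3.1 and 3.3).

(3) The two optimal values agree for all coefficients exactly when there are no latent jumps. The spike variation of [18] is always admissible, without their additional assumption, exactly when there are no silent jumps (Corollaries 3.1 and 4.1).

(4) In a *linear quadratic* (LQ for short) example, we compute the predictable, optional and progressive values. We also show that the progressive value is the limit obtained from a vanishing lead time.

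Section 2 formulates the problem and defines the three classes of marks. Section 3 describes the admissible controls. Section 4 treats the LQ problems, and Section 5 concludes.

## 2 Problem Formulation and Preliminaries

Fix $T>0$. On a complete probability space $(\Omega,\mathcal F,P)$, let $W^1,W^2$ be Brownian motions on $[0,\infty)$. Let $N_1,N_2$ be Poisson random measures with intensities $\nu_i(de)dt$ and Polish mark spaces $\mathcal E_i$. These four objects are independent, and $\mathbb F$ is their augmented filtration. Write $\tilde N_i$ for the compensated measures. The points $(T_n,e_n)$ of $N_1$ are the *hidden jumps*.

The observation is
$$Y_t=Y^c_t+\int_0^t\!\!\int_{\mathcal E_2}f_3(s,e)\tilde N_2(de,ds),\qquad Y^c_t=W^2_t+\sum_nK_{e_n}(t-T_n),\tag{2.1}$$
where $K_e(r)=\int_0^{r^+}k(e,s)ds$. We make the following assumptions.

**(A1)** The measures $\nu_1,\nu_2$ are finite. The Borel function $f_3$ is bounded and nowhere zero.

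**(A2)** The *response* $k:\mathcal E_1\times(0,\infty)\to\mathbb R$ is Borel. For every $e$ and all $0<\varepsilon<R<\infty$, we have $k(e,\cdot)\in L^1(0,R)\cap L^2(\varepsilon,R)$.

Let $\mathbb F^Y$ be the usual augmentation of the filtration of $Y$, and $\mathcal P^Y$ its predictable $\sigma$-field. Both $\Delta Y$ and $Y^c$ are $\mathbb F^Y$-adapted.

As in [18, Section 3], we write the state equation under the reference measure $P$. With $\Theta=(x,y,z^1,z^2,\tilde z^1,\tilde z^2)$, it reads
$$\left\{\begin{aligned}
dx_t&=b(t,x_t,u_t)dt+\sum_{i=1}^2\sigma_i(t,x_t,u_t)dW^i_t+\sum_{i=1}^2\int_{\mathcal E_i}f_i(t,x_{t-},u_t,e)\tilde N_i(de,dt),\\
-dy_t&=g(t,\Theta_t,u_t)dt-\sum_{i=1}^2z^i_tdW^i_t-\sum_{i=1}^2\int_{\mathcal E_i}\tilde z^i_{(t,e)}\tilde N_i(de,dt),\\
d\tilde\Gamma_t&=\tilde\Gamma_tb_2(t,x_t,u_t)dW^2_t+\int_{\mathcal E_2}\tilde\Gamma_{t-}(\lambda(t,x_{t-},e)-1)\tilde N_2(de,dt),
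\end{aligned}\right.\tag{2.2}$$
with $x_0$ given, $y_T=\phi(x_T)$ and $\tilde\Gamma_0=1$. The cost is
$$J(u)=E\Big[\int_0^T\tilde\Gamma_tl(t,\Theta_t,u_t)dt+\tilde\Gamma_T\Phi(x_T)\Big]+\Gamma(y_0).$$
Under the physical measure $\tilde\Gamma_T\cdot P$, the process $W^2$ acquires the drift $b_2$. For $k=0$ this is the reference-measure form of the problem in [18], with unit observation volatility.

The jump integrals are those of [13]: the integral against $N_i$ minus its dual predictable projection. They depend on $u$ only through its values at the jump times. Define a finite measure on $[0,T]\times\Omega$ by
$$m(A)=E\Big[\int_0^T\mathbf 1_A\,dt+\sum_{i=1}^2\int_0^T\mathbf 1_A\,N_i(\mathcal E_i,dt)\Big].$$
Two processes are *equivalent* if they agree $m$-a.e. Equivalent controls have the same state and the same cost.

Let $U\subset\mathbb R$ be a Borel set with at least two points. A control is *admissible* if it is $U$-valued, $\mathbb F^Y$-progressive and in $L^\beta(m)$ for all $\beta<\infty$. Whenever we speak of costs, we assume:

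**(A3)** The function $b_2$ is bounded, and $\lambda$ is bounded and bounded away from $0$. For each admissible control, (2.2) has a unique solution and $J$ is finite.

The usual Lipschitz and growth conditions ensure the last requirement. Let $V_{\rm prog}\le V_{\rm opt}\le V_{\rm pred}$ be the infima of $J$ over the admissible controls which are respectively progressive, optional and predictable for $\mathbb F^Y$.

Let $C$ and $C_R$ be the spaces of continuous paths starting from $0$ on $[0,\infty)$ and $[0,R]$. Wiener measure on either is $\mathbb W$, and $H_R\subset C_R$ is the Cameron–Martin space. We use four standard facts.

- **(F1)** Translation by $h\in H_R$ maps $\mathbb W$, and any translate of $\mathbb W$, to an equivalent measure.
- **(F2)** A Borel set which is invariant, up to $\mathbb W$-null sets, under a dense subset of $H_R$ has Wiener measure $0$ or $1$ [4, Section 2.5].
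- **(F3)** If $F\ge0$ is an $\mathbb F$-predictable field, then $E\int\!\!\int F\,dN_i=E\int\!\!\int F\,\nu_i(de)dt$.
- **(F4)** Every optional process agrees with some predictable process outside countably many graphs of stopping times [6, IV.66].

### 2.1 Labels and silent marks

Add a mark $\partial$, meaning "no jump", with $K_\partial=0$. Put $\bar{\mathcal E}=\mathcal E_1\cup\{\partial\}$ and $\bar\nu=\nu_1+\delta_\partial$. Let $Q_e$ be the law on $C$ of a Brownian motion plus $K_e$. Let
$$\mathcal G=\bigcap_{\delta>0}\sigma(w_r:r\le\delta)$$
be the germ $\sigma$-field on $C$. It is invariant under translations, so each $Q_e$ is trivial on $\mathcal G$ by Blumenthal's law.

**Definition 2.1.** A *label* is a Borel map $\chi:\bar{\mathcal E}\to\mathbb R$ with $\chi(\partial)=0$ such that:

(a) some $\mathcal G$-measurable function $\hat\chi$ satisfies $Q_e(\hat\chi=\chi(e))=1$ for every $e\in\bar{\mathcal E}$;

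(b) for every bounded $\mathcal G$-measurable $G$, the map $e\mapsto\int G\,dQ_e$ is $\bar\nu$-a.e. a Borel function of $\chi(e)$.

A mark $e\in\mathcal E_1$ is *silent* if $\chi(e)=0$. The set of silent marks is $\mathcal E_s$.

Any two labels are a.e. functions of each other. These functions send $0$ to $0$, because $\partial$ is an atom of $\bar\nu$. Thus $\mathcal E_s$ is unique up to a null set.

**Lemma 2.1.** *Under (A1)–(A2), a label exists. Moreover, $\int_{\mathcal E_s}Q_e\,\nu_1(de)\ll\mathbb W$ on $C_R$ for every $R$.*

*Proof.* For $A\in\mathcal G$ put $\hat A=\{e:Q_e(A)=1\}$. Since each $Q_e$ is trivial on $\mathcal G$, these Borel sets form a $\sigma$-field $\mathcal H$. As $L^1(\bar\nu)$ is separable, some sequence $\hat A_i$ generates $\mathcal H$ up to null sets. Passing to complements, we may assume that $\mathbb W(A_i)=0$. Put
$$\chi=\sum_i3^{-i}\mathbf 1_{\hat A_i},\qquad\hat\chi=\sum_i3^{-i}\mathbf 1_{A_i}.$$
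Then (a) holds. Property (b) holds because $\{e:\int G\,dQ_e>c\}=\widehat{\{G>c\}}\in\mathcal H$.

Now let $B\subset C_R$ be Borel with $\mathbb W(B)=0$. For $\delta<R$, split a path into its restriction to $[0,\delta]$ and its later increments. Let $B_\delta$ be the set of paths whose initial part has a $B$-section of positive Wiener measure. Then $\mathbb W(B_\delta)=0$.

By (A2) and (F1), $Q_e$ is equivalent on $C_R$ to $Q_e|_{[0,\delta]}\otimes\mathbb W$. Fubini's theorem therefore gives $Q_e(B\setminus B_\delta)=0$. Hence $B^*=\liminf_jB_{1/j}$ belongs to $\mathcal G$, is $\mathbb W$-null, and satisfies $Q_e(B)\le Q_e(B^*)$ for all $e$. By (b), $Q_e(B^*)=Q_\partial(B^*)=0$ for a.e. silent $e$. ∎

### 2.2 Visible and latent marks

The label concerns a signal whose starting time is known. We now let that time be unknown. For $0\le t<R$, let $Q^R_{e,t}$ be the law on $C_R$ of a Brownian motion plus $K_e(\cdot-t)$. The next splitting is akin to Kahane's decomposition of a measure under a multiplicative chaos [8].

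**Lemma 2.2.** *Under (A1)–(A2), there is a Borel set $\mathcal E_v\subset\mathcal E_1\setminus\mathcal E_s$ such that, for every $R>0$:*

*(i) some $\mathbb W$-null Borel set $Z_R\subset C_R$ has $Q^R_{e,t}(Z_R)=1$ for a.e. $(e,t)\in\mathcal E_v\times[0,R)$;*

*(ii) $\int_{\mathcal E_1\setminus\mathcal E_v}\int_0^RQ^R_{e,t}\,dt\,\nu_1(de)\ll\mathbb W$.*

*Proof.* **Step 1.** Call a Borel set $D\subset\mathcal E_1\times[0,R)$ *singular* if one $\mathbb W$-null set has full $Q^R_{e,t}$-measure for a.e. $(e,t)\in D$. Countable unions of singular sets are singular. Hence there is a largest singular set $D_R$, up to null sets.

Let $B$ be a $\mathbb W$-null Borel set, and let $H^0$ be a countable dense subgroup of $H_R$. The set $B'=\bigcup_{h\in H^0}(B+h)$ is $\mathbb W$-null by (F1). All its translates are $H^0$-invariant, so (F2) gives $Q^R_{e,t}(B')\in\{0,1\}$. Thus $\{(e,t):Q^R_{e,t}(B)>0\}$ is singular, and is contained in $D_R$ up to a null set. This proves that the mixture over the complement of $D_R$ is absolutely continuous.

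**Step 2.** Let $0\le q<q'\le R$. Split a path into its increments on $[0,q]$, $[q,q']$ and $[q',R]$. For $t\in[q,q')$, (A2) and (F1) give
$$Q^R_{e,t}\sim\mathbb W\otimes Q^{q'-q}_{e,t-q}\otimes\mathbb W.$$
A null set of middle paths yields a null cylinder in $C_R$. Conversely, a null set in $C_R$ yields the null set of middle paths over which its section has positive measure. Both operations preserve full measure under the displayed laws. Therefore, up to null sets,
$$D_R\cap(\mathcal E_1\times[q,q'))=\{(e,t+q):(e,t)\in D_{q'-q}\}.\tag{2.3}$$

Apply (2.3) to $[s,R)$ and to $[0,R-s)$. For each $s\in(0,R)$, we obtain $\mathbf 1_{D_R}(e,t+s)=\mathbf 1_{D_R}(e,t)$ for a.e. $(e,t)$ with $t<R-s$. By Fubini's theorem, $D_R=\mathcal E_v\times[0,R)$ up to a null set. By (2.3) with $q=0$, the set $\mathcal E_v$ does not depend on $R$.

Finally, Lemma 2.1 gives $\int_{\mathcal E_s}Q^R_{e,t}(Z_R)\nu_1(de)=0$ for each $t$. So $\mathcal E_v\cap\mathcal E_s$ is null, and we remove it from $\mathcal E_v$. ∎

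**Definition 2.2.** The marks in $\mathcal E_v$ are *visible*. Those in $\mathcal E_l=\mathcal E_1\setminus(\mathcal E_s\cup\mathcal E_v)$ are *latent*. A hidden jump is called silent, latent or visible according to its mark.

All three classes occur. We use the following result.

**Theorem 2.1** (Davis and Monroe [5]). *Let $W$ be a Brownian motion and let $\tau$ be independent of $W$ and uniform on $(0,1)$. The law of $W_t+\epsilon\sqrt{(t-\tau)^+}$, $0\le t\le1$, is absolutely continuous with respect to $\mathbb W$ if $0<\epsilon<2$. It is singular if $\epsilon>\sqrt8$.*

**Proposition 2.1.** *Assume (A1)–(A2).*

*(i) Every mark with $k(e,\cdot)\in L^2(0,1)$ is silent.*

*(ii) If $k(e,r)=a(e)k_0(r)$ and $k_0\notin L^2(0,1)$, then $a$, extended by $a(\partial)=0$, is a label.*

*(iii) Let $k(e,r)=a(e)r^{-1/2}$. Almost every mark with $0<|a(e)|<1$ is latent. If $a$ is constant and $|a|>\sqrt2$, almost every mark is visible.*

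*Proof.* Part (i) follows from (F1) and property (a).

For (ii), we may assume that $a$ is not identically zero. Choose $1=\varepsilon_0>\varepsilon_1>\cdots\downarrow0$ such that $k_0^2$ has integral $1$ on each $[\varepsilon_j,\varepsilon_{j-1}]$. Let $I_j$ be a Borel version of $\int_{\varepsilon_j}^{\varepsilon_{j-1}}k_0\,dw$ which depends only on the increments over that interval. Under $Q_e$, the $I_j$ are independent with law $N(a(e),1)$. Put
$$\hat a=\lim_n\frac1n\sum_{j\le n}I_j$$
where a finite limit exists, and $\hat a=0$ elsewhere. This function is $\mathcal G$-measurable and equals $a(e)$, $Q_e$-a.s. Property (b) holds because $Q_e$ depends only on $a(e)$.

Part (iii) follows from (ii), Lemma 2.2 with $R=1$, and Theorem 2.1 with $\epsilon=2|a(e)|$. ∎

The range left open by Theorem 2.1 is the subject of [16, 17].

**Remark 2.1.** The converse of (i) is false. Let $e=(e^{(j)})_{j\ge1}$ be uniform on $\{-1,1\}^{\mathbb N}$, and put
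$$k(e,r)=\sum_je^{(j)}j^{-1/2}2^{j/2}\mathbf 1_{(2^{-j},2^{1-j}]}(r).$$
Every response has infinite $L^2$ norm. But the mixture of the $Q_e$ has a density with second moment $\prod_j\cosh(1/j)<\infty$. So almost every mark is silent. The classes depend on $\nu_1$, and cannot be found one mark at a time.

## 3 Progressive and Optional Controls under Partial Observation

Assume (A1)–(A2) throughout this section, and fix a label $\chi$. Put $\mathbf e_t=e_n$ if $t=T_n$, and $\mathbf e_t=\partial$ at all other times. Define
$$\chi_t=\chi(\mathbf e_t),\qquad\chi^v_t=\chi_t\mathbf 1_{\{\mathbf e_t\in\mathcal E_v\}},\qquad Y^\circ_t=W^2_t+\sum_{n:\,e_n\notin\mathcal E_v}K_{e_n}(t-T_n).$$
A *control field* is a $U$-valued map $\psi_t(\omega,c,\zeta)$ which is $\mathcal P^Y\otimes\mathcal B(\mathbb R^2)$-measurable.

### 3.1 Progressive controls

**Lemma 3.1.** *Let $\tau$ be a deterministic time or a jump time of $N_1$ or $N_2$. Condition on $(N_1,N_2)$ and on $W^2|_{[0,\tau]}$. For small $\delta>0$, the path $(Y_{\tau+r}-Y_\tau)_{r\le\delta}$ is then continuous, and its law is equivalent to $Q_{\mathbf e_\tau}$ on $C_\delta$. The same holds for $Y^c$, and for $Y^\circ$ when $\mathbf e_\tau\notin\mathcal E_v$.*

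*Proof.* Take $\delta$ smaller than the time to the next jump of either measure. The path equals $W^2_{\tau+r}-W^2_\tau+K_{\mathbf e_\tau}(r)+h(r)$. Here $h$ collects the responses of earlier jumps and, for $Y$, the compensator of the observed jumps. It is determined by $(N_1,N_2)$, and lies in $H_\delta$ by (A1)–(A2). Apply (F1). ∎

Define
$$\hat\chi_t=\hat\chi(Y^c_{t+\cdot}-Y^c_t).\tag{3.1}$$
For each $\delta>0$, this process is $\mathcal B\otimes\mathcal F^Y_s$-measurable on $[0,s-\delta]\times\Omega$. Also $\hat\chi_s$ is measurable for $\mathcal F^Y_{s+}=\mathcal F^Y_s$. So (3.1) is $\mathbb F^Y$-progressive. By Lemma 3.1 and property (a),
$$\hat\chi_t=\chi_t\qquad m\text{-a.e.}\tag{3.2}$$
The next theorem says that progressive controls can learn nothing more about the present jump.

**Theorem 3.1.** *A $U$-valued process is equivalent to an $\mathbb F^Y$-progressive process if and only if it is equivalent to $\psi_t(\chi_t,\Delta Y_t)$ for some control field $\psi$.*

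*Proof.* The process $\psi_t(\hat\chi_t,\Delta Y_t)$ is progressive, so (3.2) proves sufficiency. Conversely, let $u$ be progressive, extended by a constant after $T$. Composing with $\arctan$, we may suppose that $u$ is bounded.

**Step 1.** On $[0,i/j]\times\Omega$, the process $u$ is $\mathcal B\otimes\mathcal F^Y_{i/j}$-measurable. Moreover $\mathcal F^Y_{i/j}$ is contained in the completion of $\sigma(Y_s:s\le(i+1)/j)$. By a monotone class argument, $u$ is indistinguishable on this interval from a Borel function of $t$ and $Y|_{[0,(i+1)/j]}$.

Use that function for $t\in[(i-1)/j,i/j)$, and take the upper limit as $j\to\infty$. We obtain a bounded Borel function $G(t,\eta)$ of time and a càdlàg path $\eta$. Almost surely, $u_t=G(t,Y)$ for all $t$. For every $\delta>0$, the value $G(t,\eta)$ depends only on $\eta|_{[0,t+\delta]}$.

**Step 2.** For $\zeta\in\mathbb R$ and $w\in C$, let $[\eta,\zeta,w]_t$ be the path equal to $\eta$ before $t$, and to $\eta_{t-}+\zeta+w_{\cdot-t}$ from $t$ on. The map $w\mapsto G(t,[\eta,\zeta,w]_t)$ is $\mathcal G$-measurable. It is therefore $Q_e$-a.s. equal to the constant
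$$\Psi(t,\eta,e,\zeta)=\int G(t,[\eta,\zeta,w]_t)\,Q_e(dw).$$
The function $\Psi$ is Borel and depends on $\eta$ only through $\eta|_{[0,t)}$. Hence $\Psi(t,Y,e,\zeta)$ is an $\mathbb F^Y$-predictable field. By Lemma 3.1,
$$u_\tau=\Psi(\tau,Y,\mathbf e_\tau,\Delta Y_\tau)\quad\text{a.s.}\tag{3.3}$$
at each deterministic time and each jump time $\tau$. Thus (3.3) holds $m$-a.e.

**Step 3.** Let $\bar\nu(de\mid c)$ be a regular conditional distribution given $\chi=c$, for the normalized measure $\bar\nu$. Put
$$\psi_t(c,\zeta)=\int\Psi(t,Y,e,\zeta)\,\bar\nu(de\mid c).$$
By property (b), for every $(t,\omega,\zeta)$ we have
$$\Psi(t,Y,e,\zeta)=\psi_t(\chi(e),\zeta)\qquad\text{for }\bar\nu\text{-a.e. }e.$$
In particular this holds for $e=\partial$, which covers all times other than the $T_n$. At the times $T_n$ we have $\Delta Y=0$ a.s. Apply (F3) to the indicator of $\{\Psi(t,Y,e,0)\ne\psi_t(\chi(e),0)\}$. It shows that equality also holds a.s. at every $(T_n,e_n)$.

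Together with (3.3), this gives $u_t=\psi_t(\chi_t,\Delta Y_t)$, $m$-a.e. Finally, replace any value of $\psi$ outside $U$ by a fixed point of $U$. ∎

**Remark 3.1.** Apply (3.3) to $u=\mathbf 1_A\mathbf 1_{\{t\}}$, with $t$ fixed and $A\in\mathcal F^Y_t$. It shows that the completed natural filtration of $Y$ is already right-continuous. Thus (3.1) does not owe its progressivity to a regularization of the filtration.

### 3.2 What the observer learns

**Theorem 3.2.**

*(i) The successive times of the visible jumps are $\mathbb F^Y$-stopping times.*

*(ii) The law of $Y^\circ$ on each $C_R$ is equivalent to $\mathbb W$. If an event $A$ is determined by the silent and latent jumps and $P(A)>0$, then $P(A\mid\mathcal F^Y_T)>0$ a.s.*

*(iii) For every $\mathbb F^Y$-stopping time $\rho$ and every $n$, we have $P(\rho=T_n\le T,\ e_n\notin\mathcal E_v)=0$.*

*Proof.* We begin with (ii). Given their number, the nonvisible jumps in $[0,R]$ are independent, with law proportional to $\nu_1|_{\mathcal E_1\setminus\mathcal E_v}\otimes dt$. By Lemma 2.2(ii), adding one of their responses $\xi$ to a Brownian motion $W$ gives $\mathrm{Law}(W+\xi)\ll\mathbb W$. For an independent random path $\xi'$, it follows that
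$$\mathrm{Law}(W+\xi+\xi')\ll\mathrm{Law}(W+\xi').$$
By induction, $\mathrm{Law}(Y^\circ)\ll\mathbb W$ on $C_R$.

The conditional law of $Y^\circ$ given $A$ therefore has a density $p_A$. This law is a mixture of translates of $\mathbb W$, so by (F1) the set $\{p_A>0\}$ is $H_R$-invariant up to null sets. By (F2), $p_A>0$ a.e. Taking $A=\Omega$ proves the equivalence. Write $p=p_\Omega$.

Let $R=T+1$, and let $N_1^v$ be the visible part of $N_1$. The pair $(Y^\circ,\mathbf 1_A)$ is independent of $(N_1^v,N_2)$. Hence
$$P(A\mid Y^\circ|_{[0,R]},N_1^v,N_2)=P(A)\frac{p_A}{p}(Y^\circ)>0\quad\text{a.s.}$$
The conditioning $\sigma$-field contains $\mathcal F^Y_T$ up to null sets. This proves (ii).

For (i), call a rational interval $[q,q']$ *flagged* if $Y^c_{q+\cdot}-Y^c_q$ belongs to the set $Z_{q'-q}$ of Lemma 2.2. This is an $\mathcal F^Y_{q'}$-event. Condition on the jumps before $q$. Their responses contribute an element of $H_{q'-q}$, which does not affect null sets. Two statements follow, each holding almost surely.

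- An interval containing no visible jump is not flagged, by the absolute continuity just proved.
- An interval whose only hidden jump is a visible one is flagged, by Lemma 2.2(i).

Let $\tau_0=0$, and let $\tau_i$ be the time of the $i$th visible jump. Up to a null set,
$$\{\tau_i<t\}=\bigcup_{q<q'<t}\{\tau_{i-1}<q\}\cap\{[q,q']\text{ is flagged}\}.$$
Induction on $i$ proves (i).

For (iii), we may replace $\rho$ by $\rho\wedge T$. The indicator of its graph is progressive and vanishes $dt\otimes P$-a.e. Its field from Theorem 3.1 therefore satisfies $\psi_t(0,0)=0$, $dt\otimes P$-a.e. By (F3), the indicator vanishes at every silent jump.

It remains to treat latent jumps. Let $\mathbb G$ be the usual augmentation of the filtration of $(Y^\circ,N_1^v,N_2)$. It contains $\mathbb F^Y$. Under the equivalent probability $P'=p(Y^\circ)^{-1}\cdot P$, the process $Y^\circ$ is a Brownian motion on $[0,R]$, independent of $(N_1^v,N_2)$. It is thus a $\mathbb G$-Brownian motion there. The strong Markov property gives
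$$\hat\chi(Y^\circ_{\rho+\cdot}-Y^\circ_\rho)=0\quad\text{a.s.}\tag{3.4}$$
At a latent jump, however, Lemma 3.1 gives $\hat\chi(Y^\circ_{T_n+\cdot}-Y^\circ_{T_n})=\chi(e_n)\ne0$ a.s. Hence $\rho\ne T_n$. ∎

**Remark 3.2.** Suppose that $\nu_1(\mathcal E_l)>0$. Then $\hat\chi_t$ is nonzero at every latent jump, yet the observer can never be sure that such a jump has occurred. The explanation is a dense set of false alarms.

To see this, let $u$ be progressive and nonzero at all latent jumps, and let $(q,q')\subset[0,T]$. The event that $u$ vanishes throughout $(q,q')$ belongs to $\mathcal F^Y_T$, by the measurable projection theorem. It rules out a latent jump in $(q,q')$, so it is null by Theorem 3.2(ii). Thus $\{t:u_t\ne0\}$ is a.s. dense in $[0,T]$, even on the event that no jump occurs.

### 3.3 Optional controls and the spike variation

We can now state the main result.

**Theorem 3.3.** *Assume (A1)–(A2). Up to equivalence, the $U$-valued processes of each class for $\mathbb F^Y$ are exactly the following, where $\psi$ ranges over the control fields:*
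$$\begin{aligned}
\text{predictable:}&\qquad u_t=\psi_t(0,0),\\
\text{optional:}&\qquad u_t=\psi_t(\chi^v_t,\Delta Y_t),\\
\text{progressive:}&\qquad u_t=\psi_t(\chi_t,\Delta Y_t).
\end{aligned}$$
*Every admissible control is equivalent to an optional one if and only if $\nu_1(\mathcal E_l)=0$.*

*Proof.* The first line is immediate, and the third is Theorem 3.1. By Theorem 3.2(i) and (3.2), the process $\chi^v$ is indistinguishable on $[0,T]$ from $\sum_{i\ge1}\hat\chi_{\tau_i}\mathbf 1_{\{t=\tau_i\}}$. This sum is optional, because each $\hat\chi_{\tau_i}$ is $\mathcal F^Y_{\tau_i}$-measurable. So every process in the second line is optional.

Conversely, let $u$ be optional, and let $\psi$ be its field from Theorem 3.1. Take a predictable process $v$ as in (F4). Then $v=u=\psi(0,0)$, $dt\otimes P$-a.e. By (F3), $v=\psi(0,0)$ at all hidden jumps. By Theorem 3.2(iii), $u=v$ at all nonvisible jumps. Hence $u_t=\psi_t(\chi^v_t,\Delta Y_t)$, $m$-a.e.

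If $\nu_1(\mathcal E_l)=0$, then $\chi_t=\chi^v_t$ and the two classes coincide. Otherwise, take distinct $u_0,u_1\in U$. Consider the control equal to $u_0$ where $\hat\chi_t=0$, and to $u_1$ elsewhere. It equals $u_0$ a.e. in time and $u_1$ at latent jumps. The second line shows that it has no optional equivalent. ∎

Let $\bar u$ be admissible, and let $v$ be a bounded $U$-valued $\mathcal F^Y_{\bar t}$-measurable random variable. The estimates of [18] require the variation
$$u^\epsilon_t=\begin{cases}v,&\text{if }t\in(\bar t,\bar t+\epsilon]\text{ and neither }N_1\text{ nor }N_2\text{ jumps at }t,\\ \bar u_t,&\text{otherwise.}\end{cases}\tag{3.5}$$
We also introduce the *frozen problem* of $\bar u$. In it, the control in $f_1$ and $f_2$ is fixed at $\bar u$. The control in all other coefficients ranges over the predictable admissible controls. Its jump coefficients are thus random but uncontrolled.

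**Corollary 3.1.** *Assume (A1)–(A3).*

*(i) The variation (3.5) is equivalent to an admissible control for all $\bar u,v,\bar t,\epsilon$ if and only if $\nu_1(\mathcal E_s)=0$.*

*(ii) Suppose that $\nu_1(\mathcal E_s)=0$, and that $\bar u$ is an optimal progressive control with field $\bar\psi$. Then $\bar\psi(0,0)$ is optimal for the frozen problem of $\bar u$.*

*Proof.* Suppose that $\nu_1(\mathcal E_s)=0$. By (3.2), the progressive set
$$\mathcal O=\{\hat\chi_t=0,\ \Delta Y_t=0\}$$
has full $dt\otimes P$-measure, and a.s. contains no jump time of $N_1$ or $N_2$. The control equal to $v$ on $\mathcal O\cap((\bar t,\bar t+\epsilon]\times\Omega)$, and to $\bar u$ elsewhere, is admissible and equivalent to (3.5).

Similarly, let $v'$ be a predictable admissible control. The cost of $v'\mathbf 1_{\mathcal O}+\bar u\mathbf 1_{\mathcal O^c}$ equals the frozen cost of $v'$. For $v'=\bar\psi(0,0)$ this control is equivalent to $\bar u$, which proves (ii).

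Now suppose that $\nu_1(\mathcal E_s)>0$, and take distinct constants for $\bar u$ and $v$. By Theorem 3.1 and (F3), a progressive process equal to $v$ a.e. on $(\bar t,\bar t+\epsilon]$ also equals $v$ at the silent jumps there. It is therefore not equivalent to (3.5). ∎

**Remark 3.3.** Some special cases and variants follow at once.

(1) For $k=0$ all hidden jumps are silent. So in the model of [18] itself, $V_{\rm prog}=V_{\rm opt}$, and (3.5) is in general not admissible.

(2) Theorems 3.1–3.3 are invariant under equivalent changes of measure. They hold under the physical measure of each control. They also hold if the intensity of $N_1$ is multiplied by a bounded predictable factor which is bounded away from zero.

(3) Suppose that only the latest hidden jump contributes to the observation drift. The drift is then a function of the latest mark and its age, both of which can be added to the state. This model has the form of [18], with a vector state and a possibly unbounded sensor $b_2$. Given $(N_1,N_2)$, its drift differs from that in (2.1) by a locally square integrable function. By (F1), the two laws of $(N_1,N_2,Y)$ are equivalent on finite horizons. Hence Theorems 3.1–3.3 apply to this model too.

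## 4 Partially Observed Linear Quadratic Problems

In this section $U=\mathbb R$, $b_2=0$ and $\lambda=1$, so that $\tilde\Gamma=1$. We also take $g=\phi=\Gamma=0$.

### 4.1 The three optimal values

Consider
$$x_t=\int_0^t\!\!\int_{\mathcal E_1}(u_s-1)\tilde N_1(de,ds),\qquad J(u)=E\Big[\int_0^Tu_t^2dt+x_T^2\Big].\tag{4.1}$$

**Theorem 4.1.** *Assume (A1)–(A2), and put $F(\theta)=T\theta/(1+\theta)$. For problem (4.1),*
$$V_{\rm pred}=F(\nu_1(\mathcal E_1)),\qquad V_{\rm opt}=F(\nu_1(\mathcal E_s\cup\mathcal E_l)),\qquad V_{\rm prog}=F(\nu_1(\mathcal E_s)).$$
*With $\theta_s=\nu_1(\mathcal E_s)$, an optimal progressive control is*
$$\bar u_t=\mathbf 1_{\{\hat\chi_t\ne0\}}+\frac{\theta_s}{1+\theta_s}\mathbf 1_{\{\hat\chi_t=0\}}.$$

*Proof.* By Theorem 3.3, a control in any of the three classes equals $\psi_t(0,0)$ a.e. in time. It also equals $\psi_t(0,0)$ at hidden jumps with marks in a set $\mathcal E_0$. This set is $\mathcal E_1$, $\mathcal E_s\cup\mathcal E_l$ or $\mathcal E_s$, respectively. At the other hidden jumps the control equals $\psi_t(\chi(e),0)$, where $\chi(e)\ne0$.

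Put $\theta=\nu_1(\mathcal E_0)$. The isometry gives
$$J(u)=E\int_0^T\Big[\psi_t(0,0)^2+\theta(\psi_t(0,0)-1)^2+\int_{\mathcal E_1\setminus\mathcal E_0}(\psi_t(\chi(e),0)-1)^2\nu_1(de)\Big]dt.$$
The integrand is at least $\theta/(1+\theta)$. Equality holds for $\psi_t(0,0)=\theta/(1+\theta)$ and $\psi_t(c,0)=1$, $c\ne0$. ∎

**Corollary 4.1.** *Fix an observation satisfying (A1)–(A2).*

*(i) $V_{\rm prog}=V_{\rm opt}$ for all $U$ and all coefficients satisfying (A3) if and only if $\nu_1(\mathcal E_l)=0$.*

*(ii) The conclusion of Corollary 3.1(ii) holds for all such data if and only if $\nu_1(\mathcal E_s)=0$.*

*Proof.* Sufficiency was proved in Section 3. Necessity in (i) follows because $F$ is strictly increasing. For (ii), every frozen problem of (4.1) has the unique minimizer $0$, whereas $\bar\psi(0,0)=\theta_s/(1+\theta_s)$. ∎

**Remark 4.1.** For (4.1), the maximum condition of [18, Theorem 3.1] reads $\bar u_t=0$ a.e. It is correct exactly when there are no silent jumps. The calculation is unchanged for a constant $\lambda<1$, as required in [18]. So for $k=0$, their assumption on the hidden jumps cannot simply be dropped. A related obstruction for predictable controls is noted in [10].

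**Remark 4.2.** Suppose that all marks are latent and $\nu_1(\mathcal E_1)>0$. Then $Y^\circ=Y^c$, and (3.4) shows that the optimal control vanishes at every $\mathbb F^Y$-stopping time. Its optional projection is zero. Yet $J(\bar u)=0$, while $J(0)=T\nu_1(\mathcal E_1)$.

The next result gives an operational meaning to the progressive value. On admissible controls, the cost (4.1) equals
$$J_0(u)=E\Big[\int_0^Tu_t^2dt+\sum_{T_n\le T}(u_{T_n}-1)^2\Big].$$
This expression also makes sense when the observation leads the system by a time $\delta>0$. Let $\mathcal P_\delta$ be the predictable $\sigma$-field of $(\mathcal F^Y_{t+\delta})_{t\ge0}$. Let $V_\delta$ be the infimum of $J_0$ over $\mathcal P_\delta$-measurable processes.

**Proposition 4.1.** *Under (A1)–(A2), $V_\delta\uparrow V_{\rm prog}$ as $\delta\downarrow0$.*

*Proof.* We work on $(0,T]\times\Omega$. A progressive process is $\mathcal B\otimes\mathcal F^Y_{i\delta}$-measurable on $((i-1)\delta,i\delta]\times\Omega$, and hence is $\mathcal P_\delta$-measurable. Conversely, a process which is $\mathcal P_\delta$-measurable for every $\delta$ is progressive, by the argument following (3.1). So the $\mathcal P_\delta$ decrease to the progressive $\sigma$-field.

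Now $J_0(u)$ is the squared distance from $u$ to $\mathbf 1_{\{\mathbf e_t\ne\partial\}}$ in $L^2$ of the finite measure $P(d\omega)(dt+N_1(\mathcal E_1,dt))$. Its minimizers are conditional expectations with values in $[0,1]$. The reverse martingale convergence theorem gives the claim. ∎

### 4.2 State estimate feedback

Let $k(e,r)=a(e)k_0(r)$, with $a$ nowhere zero and $k_0\notin L^2(0,1)$. Use the label $a$, and let $\hat a_t$ be the corresponding process (3.1). For constants $b_{11},b_{12},\sigma$ and $q\ge0$, and a bounded Borel function $c$, consider
$$dx_t=(b_{11}x_t+b_{12}u_t)dt+\sigma\,dW^1_t+\int_{\mathcal E_1}(u_t-c(e))\tilde N_1(de,dt)+\int_{\mathcal E_2}f_3(t,e)\tilde N_2(de,dt),$$
$$J(u)=E\Big[\int_0^T(qx_t^2+u_t^2)dt+x_T^2\Big].$$
Let $\bar c$ be a bounded Borel function such that $\bar c(a(e))$ is the conditional $\nu_1$-mean of $c$ given $a$. Let $\Pi>0$ and $\hat x$ solve
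$$\dot\Pi+2b_{11}\Pi-b_{12}^2\Pi^2+q=0,\qquad\Pi_T=1,$$
$$d\hat x_t=(b_{11}-b_{12}^2\Pi_t)\hat x_tdt+\int_{\mathcal E_2}f_3(t,e)\tilde N_2(de,dt),\qquad\hat x_0=x_0.$$

**Theorem 4.2.** *Under (A1)–(A2) and the assumptions of this subsection, the control*
$$\bar u_t=-b_{12}\Pi_t\hat x_{t-}\mathbf 1_{\{\hat a_t=0\}}+\bar c(\hat a_t)\mathbf 1_{\{\hat a_t\ne0\}}$$
*is optimal, and its state satisfies $E[\bar x_t\mid\mathcal F^Y_t]=\hat x_t$. If almost all marks are latent, then*
$$V_{\rm opt}-V_{\rm prog}\ge\int_0^T\Pi_tdt\cdot\min_{v\in\mathbb R}\int_{\mathcal E_1}(v-\bar c(a(e)))^2\nu_1(de).$$

*Proof.* Let $\psi$ be the field of an admissible control. Write $x=x'+x''$, where
$$dx''_t=b_{11}x''_tdt+\sigma\,dW^1_t-\int_{\mathcal E_1}(c(e)-\bar c(a(e)))\tilde N_1(de,dt),\qquad x''_0=0.$$
The process $x''$ does not depend on the control. Let $\mathcal K$ be the completed $\sigma$-field generated by $W^2$, $N_2$ and the pairs $(T_n,a(e_n))$. Then $E[x''_t\mid\mathcal K]=0$, while $Y$, $\psi$ and $x'$ are $\mathcal K$-measurable.

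Apply Itô's formula to $\Pi_tx_t^2$ and complete the square. The cross terms containing $x''$ or $c-\bar c(a)$ vanish. We obtain
$$J(u)=J^*+E\int_0^T(\psi_t(0,0)+b_{12}\Pi_tx'_t)^2dt+E\int_0^T\Pi_t\int_{\mathcal E_1}(\psi_t(a(e),0)-\bar c(a(e)))^2\nu_1(de)dt,$$
where $J^*$ does not depend on $u$. For $\bar u$ we have $x'=\hat x$, and both expectations vanish. Since $\hat x$ is $\mathbb F^Y$-adapted, the filtering identity follows as well.

If almost all marks are latent and $u$ is optional, Theorem 3.3 replaces $\psi_t(a(e),0)$ by $\psi_t(0,0)$. The last term then gives the stated bound. ∎

## 5 Concluding remarks

Under partial observation, acting at a jump and detecting it are different tasks. A progressive control can act at a jump when the response is distinguishable from noise with the starting time given. An optional control needs the response to be distinguishable with the starting time unknown. Latent jumps are those for which only the first condition holds.

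We have not derived new adjoint equations. Corollary 3.1 supplies the admissibility of the variation on which the expansions of [18] rest. Our proofs use finite jump activity and a response which does not depend on the state or the control. We do not treat the cases in which either restriction fails.
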